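# A Short Proof that the Banking Constraints of the Ground Holding Problem Induce Facets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Banking constraints require certain groups of flights in the single-airport ground holding problem to land within windows of fixed width. Hoffman and Ball showed that the banking constraints of two of their formulations induce distinct facets of the convex hull of integer solutions. In this paper, we prove this for all three families of constraints with one short argument. As in their work, any flight may use any time interval, each interval accepts at least two flights, and the last accepts all of them. The banks are disjoint and have width at least two, and each full window has room for its bank plus one more flight. The last condition corrects an off-by-one error in their printed hypothesis, under which the theorem is false. We also give brief proofs of their results on dimension, capacity constraints and linear relaxations.

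## 1. Introduction

When an airport loses arrival capacity, it is cheaper and safer to delay inbound aircraft before takeoff than in the air. The ground holding problem (GH), described by Odoni [5], asks how these delays should be distributed. There are $F$ flights and time intervals $1,\dots,T$, and interval $t$ has an integer number $b_t$ of landing *slots*. Let $X_{ft}=1$ mean that flight $f$ lands in interval $t$. One minimizes a linear delay cost subject to

$$\sum_{t=1}^{T}X_{ft}=1\quad\text{for all } f, \tag{1.1}$$

$$\sum_{f}X_{ft}\le b_t\quad\text{for all } t, \tag{1.2}$$

$$X_{ft}\in\{0,1\}\quad\text{for all } f,t. \tag{1.3}$$

An airline that operates a hub needs connecting flights to arrive close together. A *bank* is a set $\Phi$ of flights that must land within some $w$ consecutive intervals, where the *width* $w$ depends on the bank. GH with these added requirements is called GHB.

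Hoffman and Ball [3] compared five formulations of GHB (see also Hoffman's dissertation [2]). Their main theoretical result is that the banking constraints of two of them, XSS and XGF, induce distinct facets. It consists of Theorems 3–5 in the technical report version of [3], whose numbering we use. For XSS, they run a three-stage algorithm that builds a matrix in echelon form, and check feasibility and tightness stage by stage. Two more lemmas supply the dimension and distinctness. One family of XGF constraints then requires a modified algorithm, and the other a transfer of facets between polytopes. We know of no later proof.

Most of our ingredients are familiar. We use the cumulative variables of Bertsimas and Stock Patterson [1]. Hoffman and Ball noted that each banking constraint involves only two of these variables, but did not use them in their proofs. Without capacities, such constraints describe an order polytope, whose facets are well known (see Stanley [6]), so the whole difficulty lies in respecting the capacities. We use the standard indirect method for facets (Nemhauser and Wolsey [4]). From [3] we take two devices: parking unneeded flights in the last interval, and comparing schedules that differ by a one-interval move.

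What we add is the observation that, wherever a bank's window lies, fixing the arrival of *one* flight makes a given banking constraint tight. A single count of slots then replaces the explicit constructions, for all three families at once. No result of [3] is assumed.

Sections 2 and 3 recall the models and put their constraints in a common form. Section 4 contains the proofs, with the main result as Theorem 2. Section 5 concludes, and Appendix A shows why one hypothesis of [3] must be corrected.

## 2. Two Models of GHB

**Formulation 1: XSS (the Double Sum model)**

For each bank $\Phi$, of width $w$, add to GH the constraints

$$\sum_{s=1}^{t}X_{fs}+\sum_{s=t+w}^{T}X_{gs}\le 1\qquad\text{for distinct } f,g\in\Phi,\quad 1\le t\le T-w. \tag{2.1}$$

**Formulation 2: XGF (the Ghost Flight model)**

Each bank $\Phi$ receives a fictitious flight, its *ghost*, which marks the start of the window and occupies no slot. The original flights are called *real*. For each bank, add to GH binary variables $Z_1,\dots,Z_T$ for the arrival of its ghost, and the constraints

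$$\sum_{s=1}^{T}Z_s=1, \tag{2.2}$$

$$\sum_{s=t+1}^{T}Z_s-\sum_{s=t+1}^{T}X_{fs}\le 0\qquad\text{for } f\in\Phi,\quad 1\le t\le T-1, \tag{2.3}$$

$$\sum_{s=1}^{t}Z_s+\sum_{s=t+w}^{T}X_{gs}\le 1\qquad\text{for } g\in\Phi,\quad 1\le t\le T-w. \tag{2.4}$$

The *banking constraints* are (2.1), (2.3) and (2.4). They are (2.7), (2.9) and (2.10) of [3], with the index ranges made explicit. The inequalities outside these ranges follow from the assignment equations and nonnegativity, so they place no restriction on a bank.

## 3. A Change of Variables

For each flight $h$, real or ghost, and each $1\le s\le T-1$, let $W_{hs}$ be the sum of the first $s$ assignment variables of $h$. In an integer solution, or *schedule*, $W_{hs}=1$ exactly when $h$ lands by interval $s$. Given the assignment equations, this is an invertible affine change of variables, so it preserves dimensions and facets.

With $z$ denoting the ghost, constraints (2.1), (2.3) and (2.4) become, respectively,

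$$W_{ft}\le W_{g,t+w-1},\qquad W_{ft}\le W_{zt},\qquad W_{zt}\le W_{g,t+w-1}.$$

Thus every banking constraint has the form

$$W_{pt}\le W_{qu},\qquad p\ne q,\quad 1\le t\le u\le T-1, \tag{3.1}$$

where $u=t+w-1$ if $q$ is real and $u=t$ if $q$ is the ghost. We will use three immediate facts.

- The schedule with every flight in interval $T$ is the origin.
- Moving flight $h$ from interval $s$ to $s+1$ changes only the coordinate $W_{hs}$.
- A feasible schedule meets (3.1) at equality, or is *tight*, if $p$ lands by $t$ (both sides are 1) or $q$ lands after $u$ (both sides are 0).

## 4. Polyhedral Results

Fix either model, and let $P$ be the convex hull of its feasible schedules in the variables $W$. We work under the following assumptions, numbered as in [3].

**Assumption 1.** $b_T\ge F$.

**Assumption 2.** For each bank $\Phi$, of width $w$, any $w$ consecutive intervals have more than $|\Phi|$ slots in total.

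**Assumption 3.** $b_t\ge2$ for every $t$.

**Assumption 4.** Every flight may be assigned to every interval, as in (1.1)–(1.3).

In [3], the text of Assumption 2 refers to $w$ intervals, but its strict inequality is printed with $w+1$ terms. Appendix A shows that the theorem fails with $w+1$ terms, and also with $w$ terms and a weak inequality.

We also take the banks to be disjoint and of width at least two. Both conditions are implicit in [3]. The constructions there move one bank while all other flights stay in interval $T$, and for $w=1$ a banking constraint holds at equality on all of $P$.

A *group* is either a bank or a single non-bank flight. In the second case it has no ghost, and we give it width 2. For a group $G$ of width $w$, and $1\le a\le T$, define the window

$$I_a=\{a,\dots,\min(a+w-1,T)\}.$$

An *$a$-schedule* of $G$ gives the real flights of $G$ distinct slots in $I_a$, lands the ghost of $G$ (if any) in interval $a$, and lands all other flights and ghosts in interval $T$. By Assumption 1, every $a$-schedule is feasible. The $T$-schedule is the origin.

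**Lemma 1:** Let $h$ be a real flight of $G$, and let $s,s+1\in I_a$. There are two $a$-schedules that differ only in that $h$ lands in $s$ in one and in $s+1$ in the other. We may also require any one other real flight of $G$ to land in a prescribed interval of $I_a$.

**Proof:** Let $G$ have $m$ real flights. Then $I_a$ has at least $m+1$ slots. This is clear if $m=1$. It follows from Assumption 1 if $I_a$ contains $T$ (and hence $T-1$), and from Assumption 2 otherwise. Reserve for $h$ one slot in $s$ and one in $s+1$. At least $m-1$ slots remain for the other flights, and by Assumption 3 each interval of $I_a$ still has one. •

**Lemma 2:** If $c\cdot W=0$ holds at every $a$-schedule of $G$, for every $a$, then $c$ vanishes on the coordinates of the flights of $G$, including its ghost.

**Proof:** For a real flight $h$, Lemma 1 with $a=s$ gives $c_{hs}=0$. If there is a ghost $z$, the equation at an $a$-schedule now reads $\sum_{s=a}^{T-1}c_{zs}=0$. Subtracting the equation for $a+1$ gives $c_{za}=0$. •

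**Theorem 1:** Under the assumptions above, $P$ is full-dimensional. Its dimension is $F(T-1)$ for XSS and $(F+B)(T-1)$ for XGF, where $B$ is the number of banks.

**Proof:** Since $P$ contains the origin, any linear equation that holds on $P$ has the form $c\cdot W=0$. Applying Lemma 2 to each group gives $c=0$. •

**Theorem 2:** Under the assumptions above, each banking constraint of XSS or XGF induces a facet of that model's polytope $P$, and different constraints induce different facets.

**Proof:** Write the constraint as (3.1), and let $\Phi$ be its bank. The origin is tight. So, by Theorem 1, the constraint induces a facet if every equation $c\cdot W=0$ that holds at all tight schedules is a multiple of $W_{pt}-W_{qu}=0$.

Take such an equation. The $a$-schedules of any other group leave $q$ in interval $T$, so they are tight. By Lemma 2, $c$ vanishes outside $\Phi$ and its ghost.

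We make an $a$-schedule of $\Phi$ tight by *pinning* one flight:

> If $a\le t$, land $p$ by interval $t$. If $a>t$, land $q$ after interval $u$.

A pinned ghost obeys this rule automatically, since it lands in $a$, and $u=t$ when $q$ is the ghost. A real $p$ obeys it if we put it in interval $a$. A real $q$ obeys it if we put it in the last interval of $I_a$, since $a>t$ gives $\min(a+w-1,T)>u$.

*Step 1: real flights.* Let $h\in\Phi$ be real and $1\le s\le T-1$, with $(h,s)$ different from $(p,t)$ and $(q,u)$. Choose

$$a=\begin{cases}\min(s,t)&\text{if } h=q \text{ and } s<u,\\ s&\text{otherwise.}\end{cases}$$

Then $s,s+1\in I_a$, because $w\ge 2$ and, in the first case, $s+1\le u=t+w-1$. We claim that the two schedules of Lemma 1 can be taken to be tight.

- If the pinned flight is not $h$, place it as above. Lemma 1 allows this.
- If the pinned flight is $h=p$, then $s=a\le t$, hence $s<t$. In both schedules $p$ lands by $t$.
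- If the pinned flight is $h=q$, then $a>t$. This excludes $s<u$, hence $s>u$. In both schedules $q$ lands after $u$.

The two schedules differ only in $W_{hs}$, so $c_{hs}=0$.

*Step 2: the remaining coefficients.* These are $c_{pt}$, $c_{qu}$ and, in XGF, the $c_{zs}$ with $s\ne t$. (In XGF, $c_{zt}$ is one of the first two.) For each $a$, take a pinned $a$-schedule. In it, both sides of (3.1) are 1 if $a\le t$ and 0 if $a>t$. So the equation reads

$$(c_{pt}+c_{qu})\,\mathbf 1[a\le t]+\sum_{a\le s\le T-1,\ s\ne t}c_{zs}=0,$$

where the sum is absent in XSS. Subtracting the equation for $a+1$ gives $c_{pt}+c_{qu}=0$ when $a=t$, and $c_{za}=0$ when $a\ne t$. Hence $c\cdot W=c_{pt}(W_{pt}-W_{qu})$, as required.

Finally, a facet of a full-dimensional polytope determines its hyperplane, and hence the two coordinates in (3.1). These determine the constraint: its right side is the coordinate with the later time index, or the ghost coordinate if the indices agree. •

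For notational reasons, [3] appends unconstrained ghost variables to XSS. This replaces $P$ by its product with $B$ simplices, which adds $B(T-1)$ to the dimension and preserves the conclusion of Theorem 2.

For completeness, we prove the two remaining polyhedral theorems of [3], numbered 6 and 7 there.

**Theorem 3:** Under the assumptions above, if $t<T$ and there are at least $b_t+1$ non-bank flights, then the capacity constraint (1.2) for $t$ induces a facet of $P$.

**Proof:** Use as coordinates the assignment variables with time index below $T$. These are an invertible linear function of $W$. Suppose that an equation with coefficients $c$ holds at every feasible schedule that fills interval $t$.

Given a non-bank flight $h$, fill $t$ with other non-bank flights and land everything else in $T$. Moving $h$ to an interval $s\notin\{t,T\}$ shows that $c_{hs}=0$. Exchanging $h$ with a flight in $t$, which may be any other non-bank flight, shows that $c_{ht}$ has a common value $\lambda$ over all non-bank flights.

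Subtract $\lambda$ times the equation $\sum_fX_{ft}=b_t$. The resulting equation involves no non-bank flight. Any feasible schedule can be made to fill $t$ by moving only non-bank flights, so this equation holds on all of $P$. By Theorem 1 it is $0=0$. Thus the original equation is a multiple of the capacity equation. •

**Theorem 4:** The LP relaxation of XSS is the projection of the LP relaxation of XGF onto the variables of the real flights. In particular, the two have the same optimal delay cost.

**Proof:** We restate the construction of [3] in the variables $W$. The assignment and nonnegativity constraints say that each $W_{hs}$ lies in $[0,1]$ and is nondecreasing in $s$. The constraints $W_{ft}\le W_{zt}\le W_{g,t+w-1}$ of XGF imply those of XSS.

Conversely, given a point of the XSS relaxation, put $W_{zt}=\max_{f\in\Phi}W_{ft}$ for each bank. This lies in $[0,1]$, is nondecreasing in $t$, and satisfies (2.3). It satisfies (2.4) because $W_{ft}\le W_{g,t+w-1}$ holds by (2.1) when $f\ne g$ and by monotonicity when $f=g$. •

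## 5. Closing Remarks

The proof shows what each capacity assumption is for. The large last interval lets us treat one group at a time. The spare slot in each window lets one flight move by one interval. The second slot in each interval keeps that move from colliding with the pinned flight. The ghost never has to move on its own, since its coefficients follow by comparing consecutive windows.

We have not considered overlapping banks, or flights with different earliest arrival times. In those settings the $a$-schedules need not be feasible, and further hypotheses would be needed.

## Appendix A

**The correction to Assumption 2.** Let $T=3$, $F=5$ and $(b_1,b_2,b_3)=(2,2,5)$. Let there be one bank $\Phi$, with four flights and width $w=2$. Assumptions 1, 3 and 4 hold. Any $w$ consecutive intervals have at least $|\Phi|$ slots. Any $w+1$ consecutive intervals have more than $|\Phi|$ slots, even if the block is cut off at $T$. So both weaker readings of Assumption 2 are satisfied. Nevertheless, for distinct $f,g\in\Phi$, the XSS constraint

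$$X_{f1}+X_{g3}\le1 \tag{A.1}$$

does not induce a facet.

To see this, note that if any flight of $\Phi$ lands in interval 1, then the bank fills intervals 1 and 2 exactly. Hence

$$2X_{f1}\le\sum_{h\in\Phi}X_{h1} \tag{A.2}$$

is valid. A schedule that is tight for (A.1) has $f$ in interval 1 or $g$ in interval 3. Both sides of (A.2) are then 2 or 0, respectively. So the face of (A.1) lies in the face of (A.2).

The containment is strict: land $g$ in interval 2 and all other flights in interval 3. The face of (A.2) is also proper: land the bank in intervals 1 and 2, with $f$ in interval 2, and the fifth flight in interval 3. Thus the face of (A.1) is not a maximal proper face.

## References

[1] BERTSIMAS, D. and S. STOCK PATTERSON. 1998. "The Air Traffic Flow Management Problem with Enroute Capacities," *Operations Research* **46**, 406–422.

[2] HOFFMAN, R. L. 1997. *Integer Programming Models for Ground-Holding in Air Traffic Flow Management*. Ph.D. dissertation, University of Maryland, College Park.

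[3] HOFFMAN, R. and M. O. BALL. 2000. "A Comparison of Formulations for the Single-Airport Ground-Holding Problem with Banking Constraints," *Operations Research* **48**, 578–590. Technical report version: T.R. 98-44, Institute for Systems Research, University of Maryland.

[4] NEMHAUSER, G. L. and L. A. WOLSEY. 1988. *Integer and Combinatorial Optimization*. Wiley, New York.

[5] ODONI, A. R. 1987. "The Flow Management Problem in Air Traffic Control," in *Flow Control of Congested Networks*, A. R. Odoni, L. Bianco and G. Szego (eds.), Springer-Verlag, 269–288.

[6] STANLEY, R. P. 1986. "Two Poset Polytopes," *Discrete & Computational Geometry* **1**, 9–23.
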